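# Optimal gate counts for order-agnostic compilation of product formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Trotter step is a product of Pauli rotations, and a compiler that may choose their order can share gates between them. Trenkwalder, Scerri, O'Brien and Dunjko asked how much an optimal compiler gains in this way. We address this question in a model where each term uses one native rotation, while all other gates are arbitrary and ancillas, measurements and postselection are allowed. For every connected $N$-qubit architecture and every set of $k$-local terms, a SWAP network is within a factor $O(\log N)$ of the optimum, and this factor cannot be improved. For every set of Pauli strings on a line of $Q$ qubits, whatever their weight, an ancilla-free Clifford circuit is within a factor $O(\log Q)$ of the optimum. On a $D$-dimensional grid, the worst-case cost of $m\ge Q$ qubit or fermionic $k$-local terms is $\Theta\big(m\,(Q^k/m)^{1/(D(k-1))}\big)$. A polynomial-time compiler attains this bound, improving polynomially on both term-by-term compilation and complete SWAP networks.

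## 1 Introduction

Product formulas simulate a Hamiltonian $\sum_j\alpha_jP_j$ by applying one rotation $e^{-i\theta_jP_j}$ for each Pauli string $P_j$ [1]. On hardware with limited connectivity, most gates in such a circuit serve only to turn the next string into an operator about which the device can rotate. Many of these gates cancel if the terms are ordered well [2]. Trenkwalder, Scerri, O'Brien and Dunjko [3] formalized the resulting task as *gate set conversion* (GSC). They proved a version of it NP-hard, and showed that reinforcement learning roughly halves the naive gate count on four to seven qubits. They also asked how large the gain from an optimal solution is.

There are two main approaches to the task. SWAP networks permute the qubits until the support of each term has been brought together, and implement all $k$-local terms on $Q$ qubits with $O(Q^k)$ gates [4, 5]. Parity networks and Pauli networks use general Clifford changes of basis [6, 7], and reach two CNOT gates per term for complete $k$-body Hamiltonians on a line [8]. Much less is known about optimality. The lower bounds in [8, 9, 10] are at most linear in the number of terms. Instance-wise optimality up to a factor of two is known for CNOT circuits across a single cut [11], and quantum routing has been compared with SWAP routing for permutations [12]. To our knowledge, it was open whether parity encodings, non-Clifford gates or ancillas can beat every SWAP network for a local Hamiltonian by a polynomial factor.

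In this work we show that they cannot, on any architecture and for any local Hamiltonian. Their largest possible advantage has order $\log N$. On the line, which is the architecture of [3], we also treat strings of arbitrary weight and give a formula for the optimum in terms of binary ranks. We then determine the worst-case cost of local Hamiltonians on grids up to a constant factor. For $k$-local terms with $m=\Delta Q$, the optimal gain over naive compilation is $\Theta(\Delta^{1/(D(k-1))})$ for almost all instances.

The proofs cut an arbitrary circuit into a hierarchy of spacetime regions, show that the terms executed in each region have low rank, and build a new circuit from the hierarchy alone. The new circuit serves the regions one after another, which is possible because the order of the terms is free. Several ingredients are known. The rank bound is an operator Schmidt rank argument [13]. Cutting a computation after a fixed amount of traffic goes back to Hong and Kung [14], and counting schedules for sparse instances appears in [15]. Tree approximations of graphs were used for network communication bounds in [16] and to compare network coding with routing in [17].

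Section 2 defines the model. Section 3 states the instance-wise theorems, and Section 4 proves the decomposition on which they rest. Section 5 gives the results for grids, and Section 6 discusses their scope. The remaining proofs are in Appendices A and B.

## 2 Gate set conversion

An architecture is a connected graph $G=(V,E)$ with one qubit at each of its $N$ *sites*. Of these, $Q$ hold data and the rest are ancillas. The *target set* $T=\{P_1,\dots,P_m\}$ consists of distinct non-identity Pauli strings on the data. It is *$k$-local* if every string has weight at most $k$. The qubits of a string need not be close in $G$. Implied constants depend only on $k$ and, for grids, on the dimension $D$.

### 2.1 General conversion

**Definition 1.** A *general solution* for $T$ is a sequence of operations of two kinds:

- one *native rotation* $e^{-i\theta_jZ}$ on a single site for each $j$;
- *mapping operations*, which are arbitrary linear operators, independent of the angles, on one site or two adjacent sites.

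When the ancillas are prepared in $|0\rangle$ and finally projected onto $|0\rangle$, the circuit must equal a fixed nonzero multiple of $\prod_j e^{-i\theta_jP_j}$, in some fixed order, for all angles. Its cost is $m$ plus the number of two-site operations. The least cost is $K^*(T)$.

Circuits with local measurements and classical feed-forward of any range are covered by fixing one possible sequence of outcomes. The scalar factor of that branch is automatically constant. Indeed, both operators are linear in $(\cos\theta_j,\sin\theta_j)$, and the two coefficients of the target product are linearly independent.

### 2.2 Clifford and SWAP conversion

A *Clifford solution* uses only the mapping gates $H$, $S$, CNOT and SWAP, and acts as the identity on the ancillas whatever their state. Its cost counts all gates, and the least cost is $K(T)$. On a line, this is the quantity minimized in [3], up to a constant factor and an additive $O(m)$.

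A *SWAP solution* is a Clifford solution made of SWAP gates and gadgets. A gadget applies one target whose qubits currently occupy a connected set of sites, and acts only on those sites. If $K_{\rm swap}(T)$ is the least cost, then
$$K^*(T)\le K(T)\le K_{\rm swap}(T).$$

We regard Pauli strings modulo phases as vectors over $\mathbb F_2$. For $A\subseteq T$ and $C\subseteq V$, let $\operatorname{rk}A$ be the rank of $A$. Let $\operatorname{ext}_CA$ be the rank of its restrictions to the sites outside $C$.

Our constructions use the following form of the usual CNOT ladder. Signs of Pauli strings are harmless, since conjugating a native rotation by $X$ reverses its angle.

**Lemma 1.** Let $X$ be a set of sites contained in a tree of $G$ with $\ell$ sites.

(a) Given $y\in X$ and a non-identity string on $X$, a Clifford unitary supported on $X$ maps that string to $\pm Z_y$ with $O(\ell)$ gates. In particular, a rotation about the string costs $O(\ell)$.

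(b) Given strings on $X$ of rank $r$ and a set $Y\subseteq X$ with $|Y|\ge r$, a Clifford unitary supported on $X$ maps all of them into $Y$ with $O(r\ell)$ gates.

*Proof.* (a) Carry the qubit at $y$ along an Euler tour of the tree by SWAP gates. The complete tour restores all positions. Just before the qubit first enters a site with a non-identity letter, apply a two-qubit Clifford gate that turns the two current letters into $\pm Z\otimes I$. If there is no such site, one single-qubit Clifford gate suffices.

(b) Choose a basis of the strings and distinct sites $y_1,\dots,y_r\in Y$. For $j=1,\dots,r$, apply (a) with $y=y_j$ to the current restriction of the $j$th basis string to $X\setminus\{y_1,\dots,y_{j-1}\}$, unless that restriction is trivial. The earlier basis strings are unaffected. ∎

## 3 Gate complexity

The first theorem holds for every architecture and every local target set.

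**Theorem 1.** For every connected graph on $N\ge3$ sites and every $k$-local $T$,
$$K_{\rm swap}(T)=O\big(K^*(T)\log N\big).$$
Any general solution of cost $L$ can be converted in randomized polynomial time into a SWAP solution of expected cost $O(L\log N)$.

The proof is in Appendix A.1. Local terms of low rank involve few qubits, so the decomposition of Section 4 specifies which qubits to bring to each region. This gives a routing schedule with a bounded number of qubits per site. A random coloring reduces that number to one.

The logarithm is necessary, even for commuting two-qubit terms.

**Theorem 2.** For infinitely many $N$, there are a connected graph on $N$ sites and a set $T$ of $ZZ$ terms on disjoint pairs with $K_{\rm swap}(T)=\Omega\big(K(T)\log N\big)$.

Appendix A.2 derives this from a recent separation between network coding and routing [18]. No other result here depends on that preprint.

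On a line, the locality assumption can be dropped if SWAP gates are replaced by Clifford gates.

**Theorem 3.** Let $T$ be any target set on a line of $Q\ge2$ qubits. Suppose that $T$ has a general solution of cost $L$ after any number of ancillas have been inserted anywhere in the line. Then $T$ has a Clifford solution of cost $O(L\log Q)$ on the original line.

The proof, in Appendix A.3, also gives a formula for the optimum. Let $h=\lceil\log_2Q\rceil$ and define
$$\Phi(T)=\min\ \sum_{i=0}^h2^i\sum_{A\in\mathcal T_i}\operatorname{rk}A .$$
The minimum is over partitions $\mathcal T_0,\dots,\mathcal T_h$ of $T$, each refining the next, such that every part of $\mathcal T_i$ has rank at most $4\cdot2^i$.

**Corollary 1.** On a line, $K(T)=O(\Phi(T))$ and $\Phi(T)=O\big(K^*(T)\log Q+Q^2\big)$.

The quantity $\Phi$ depends only on the linear dependencies among the targets. Thus, once the cost exceeds $Q^2$, the weights of the strings and their commutation relations affect it by at most a logarithmic factor.

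## 4 Rank decomposition

Fix a general solution. A two-site operation *crosses* $C\subseteq V$ if exactly one of its sites lies in $C$.

### 4.1 A single region

**Lemma 2.** Let $I$ be a segment of consecutive operations, $b$ of which cross $C$. Let $A$ be the set of targets whose native rotations occur in $I$ on sites of $C$. Then $\operatorname{rk}A\le2|C|+2b$. If $I$ is the whole circuit, then also $\operatorname{ext}_CA\le2b$.

*Proof.* For $B\subseteq A$, set the angles of $B$ to $\pi/2$ and all others to zero. The circuit then implements a nonzero multiple of the product $P_B$ of the strings in $B$. These products span a complex space of dimension $2^{\operatorname{rk}A}$.

Write each crossing operation in $I$ as a sum of four tensor products. The segment becomes
$$\sum_{\alpha=1}^{4^b}E_\alpha(B)\otimes F_\alpha ,$$
where $E_\alpha(B)$ acts on $C$, and $F_\alpha$ acts outside $C$ and does not depend on $B$. So the segment lies in a fixed space of dimension at most $4^{|C|+b}$. The implemented operator is a fixed linear function of the segment, which gives the first bound.

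If $I$ is the whole circuit, preparing and projecting the ancillas preserves the displayed form. Since $P_B$ is a tensor product, its restriction outside $C$ lies in the span of $4^b$ fixed operators. These restrictions span a space of dimension $2^{\operatorname{ext}_CA}$. ∎

### 4.2 A hierarchy of regions

Let $\mathcal P_a,\dots,\mathcal P_h$ be partitions of $V$, each refining the next. Give each part $C$ at each level an integer *capacity* $\kappa(C)\ge|C|$. We require the capacity of a part to be at least the total capacity of its subparts one level below.

Let $b(C)$ be the number of operations that cross $C$, and put
$$b_i=\sum_{C\in\mathcal P_i}b(C),\qquad X_i=\sum_{j=i}^hb_j .$$
Thus $b_i$ is twice the number of operations cut by $\mathcal P_i$, and
$$\sum_i2^iX_i\le2\sum_i2^ib_i. \tag{1}$$

A *job* of level $i$ is a pair $(C,A)$ with $C\in\mathcal P_i$ and $\emptyset\ne A\subseteq T$.

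**Lemma 3.** There is a forest of jobs in which the target sets of each level partition $T$, and every child $(C',A')$ of $(C,A)$ is one level lower, with $C'\subseteq C$ and $A'\subseteq A$. Every job satisfies $\operatorname{rk}A\le4\kappa(C)$. The jobs of level $i$ satisfy
$$\sum\operatorname{ext}_CA\le10X_i,\qquad \sum\operatorname{rk}A\le2Q+10X_i. \tag{2}$$

*Proof.* For each part $C$, mark the time just after every $\kappa(C)$th operation that crosses it. Cut the timeline of $C$ at its own marks and at those of all higher-level parts containing it. Each resulting segment gives a job, consisting of the targets executed in $C$ during that segment. Discard empty jobs.

The segments are nested, so the jobs form a forest. Each segment has at most $\kappa(C)$ crossings, so Lemma 2 gives $\operatorname{rk}A\le4\kappa(C)$.

Let $u(C)$ be the number of cuts in the timeline of $C$. A part $C''$ has at most $b(C'')/\kappa(C'')$ marks, and its subparts of level $i$ have total capacity at most $\kappa(C'')$. Hence
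$$\sum_{C\in\mathcal P_i}\kappa(C)u(C)\le X_i .$$
If $u(C)\ge1$, the jobs of $C$ have total rank at most $4\kappa(C)(u(C)+1)\le8\kappa(C)u(C)$. If $u(C)=0$, there is at most one job. It has $\operatorname{ext}_CA\le2b(C)$ by Lemma 2, and its rank exceeds $\operatorname{ext}_CA$ by at most twice the number of data sites in $C$. Summing over $C$ proves (2). ∎

For a subgraph of $\mathbb Z^D$ we use *shifted cubes*. Here $\mathcal P_i$ is induced by the dyadic cubes of side $2^i$, all translated by one uniformly random vector in $\{0,\dots,2^h-1\}^D$. The capacities are $2^{iD}$. An edge is cut at level $i$ with probability $2^{-i}$, so a solution of cost $L$ has
$$\mathbb E\,b_i\le2L/2^i. \tag{3}$$

## 5 Results on grids

### 5.1 Local targets

Consider the $D$-dimensional cubic grid with $Q$ sites and side length a power of two. Number its sites in Morton order, by interleaving the binary digits of their coordinates.

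Besides $k$-local qubit targets, we allow *fermionic* targets when $k$ is even. These are the Jordan–Wigner images, in this order, of even products of at most $k$ Majorana operators. Their Pauli weight can be as large as $Q$. The support of a fermionic target means its set of modes. Put
$$\lambda=(Q^k/m)^{1/(k-1)}.$$

**Theorem 4.** Fix $k\ge2$ and $D\ge1$, and let $m\ge Q$.

(a) Every set of $m$ $k$-local qubit targets, or of $m$ fermionic targets, has an ancilla-free Clifford solution on the grid of cost $O(m\lambda^{1/D})$. It can be found in deterministic polynomial time.

(b) There is a constant $c_0$ with the following property. Let $m\ge c_0Q$, and choose $T$ uniformly among the $m$-element sets of targets of either fixed kind whose supports have size exactly $k$. With probability at least $1-2^{-m}$, every general solution has cost $\Omega(m\lambda^{1/D})$. This holds simultaneously for all placements of the data in $\mathbb Z^D$ and any number of ancillas.

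For $Q\le m<c_0Q$, part (b) can be applied to $\lfloor m/c_0\rfloor$ of the qubits. The worst-case cost is therefore $\Theta(m\lambda^{1/D})$ for all $m\ge Q$. The proofs are in Appendices B.1 and B.2.

### 5.2 Comparison

Routing each qubit term separately costs $O(mQ^{1/D})$, and a complete SWAP network costs $O(Q^k)$ [5]. For $m=Q^\alpha$ with $1<\alpha<k$, Theorem 4 improves on both by a polynomial factor. The only exception is $k=2$, $D=1$, where the complete network is already optimal. The table gives examples, with constant factors omitted.

| $k$ | $D$ | $m$ | Term by term | Complete network | Optimum |
|---|---|---|---|---|---|
| 2 | 2 | $Q^{3/2}$ | $Q^2$ | $Q^2$ | $Q^{7/4}$ |
| 3 | 1 | $Q^2$ | $Q^3$ | $Q^3$ | $Q^{5/2}$ |
| 4 | 1 | $Q^3$ | $Q^4$ | $Q^4$ | $Q^{10/3}$ |
| 4 | 2 | $Q^2$ | $Q^{5/2}$ | $Q^4$ | $Q^{7/3}$ |

### 5.3 Unstructured targets

For random strings of unrestricted weight, the naive cost $O(mQ)$ on a line is optimal up to a constant factor. This is consistent with the roughly constant savings reported in [3].

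**Corollary 2.** Let $T$ consist of $m\le2^{Q/4}$ independent uniformly random Pauli strings on a line of $Q$ qubits. With probability $1-2^{-\Omega(Q)}$, every general solution, with any inserted ancillas, has cost $\Omega(mQ)$.

The proof is in Appendix B.3.

## 6 Discussion

For local Hamiltonians, every polynomial saving in gate set conversion is available from ordering and routing alone. For arbitrary targets on a line, every such saving is available from the gate set used in [3]. Corollary 1 also suggests a smaller search space for heuristic and learned compilers, namely nested partitions of the targets into sets of low rank. We have not given an efficient algorithm for finding the best such partitions.

The lower bounds retain the defining feature of GSC that each angle enters through one native rotation. They do not cover methods that compute gates from several coefficients, such as low-rank factorizations of the Hamiltonian. As in [3], we count gates and disregard the effect of the order on the Trotter error. The constants grow rapidly with $k$.

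It remains open whether the logarithm in Theorems 1 and 3 is needed on a line, and whether Theorem 3 extends to higher-dimensional grids.

## Appendix A: Gate complexity

### A.1 Proof of Theorem 1

We use the tree embedding theorem [19] in the following form. Given a connected graph on $N$ vertices and nonnegative edge loads of total at most $L$, one can find in randomized polynomial time nested partitions $\mathcal P_0,\dots,\mathcal P_h$ such that:

- $\mathcal P_0$ consists of singletons and $\mathcal P_h=\{V\}$;
- any two vertices in a part of $\mathcal P_i$ are at graph distance at most $2^i$;
- $\sum_i2^i\cdot(\text{load cut by }\mathcal P_i)=O(L\log N)$.

Take a general solution of cost $L$, and let the load of an edge be the number of operations on it. Apply Lemma 3 with $\kappa(C)=|C|$. Nothing crosses $V$, so the only root is $(V,T)$.

A basis chosen from $A$ has the same total support as $A$, and the same holds for restrictions. Every job therefore satisfies
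$$|\operatorname{supp}A|\le4k|C|,\qquad |\operatorname{supp}A\setminus C|\le k\operatorname{ext}_CA. \tag{4}$$

We first route on a virtual device with $c=4k+1$ slots per site. Each qubit is named after its initial site and starts in that site's *home* slot. The other $4k$ slots are initially empty *guest* slots. An exchange swaps the contents of two slots, and its length is the distance between their sites.

**Claim 1.** There is a sequence of exchanges of total length $O(L\log N)$ during which the support of every target is at some time on a single site.

*Proof.* Process the jobs recursively with the following invariant. On entering $(C,A)$, all qubits of $\operatorname{supp}A$ are on sites of $C$, and every qubit whose home is in $C$ is in its home slot. This holds at the root.

Treat the children $(C',A')$ in turn. Exchange each qubit of $\operatorname{supp}A'$ that is currently outside $C'$ with the content of a guest slot of $C'$ that holds no qubit of $\operatorname{supp}A'$. Such a slot exists by (4). The home slots of $C'$ are untouched, so the invariant holds for the child. Process the child, and then undo these exchanges.

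Only qubits of $\operatorname{supp}A'\setminus C'$ have to be fetched, and they come from within $C$. By (4), a child of level $i$ contributes length $O(2^i\operatorname{ext}_{C'}A')$. By (1) and (2), the total is $O(L\log N)$. At level zero, $C$ is a single site. ∎

**Claim 2.** If such a sequence has total length $\rho$, there is a randomized SWAP solution of expected cost $O(\rho+m)$.

*Proof.* The cube of a connected graph on at least three vertices has a Hamiltonian cycle, which can be built from a spanning tree [20]. So order the sites cyclically, with consecutive sites at distance at most three.

Color the qubits independently and uniformly with $2ck$ colors. Make one pass through the virtual sequence for each set of $k$ colors. In that pass, call a qubit *active* if its color is in the set. This happens with probability $p=1/(2c)$.

Turn each virtual configuration into a physical placement of the active qubits by linear probing [21]. That is, take them in a fixed order, and put each on the first free site at or after its virtual site. Inactive qubits fill the remaining sites in any way. Initially every qubit is at home.

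A *run* is a maximal arc of sites occupied by active qubits. Each active qubit is placed in the run that contains its virtual site. Deleting qubits changes the placement only inside the runs that contained them.

An arc of length $n$ has at most $cn$ qubits in its virtual slots. If it is a run, at least $n$ of them are active. By Markov's inequality applied to $2^{\#\text{active}}$, this has probability at most
$$2^{-n}(1+p)^{cn}\le(\sqrt e/2)^n .$$
At most $n$ arcs of length $n$ contain a given site. Hence, in every fixed virtual configuration, the length of the run through a given site has second moment $O(1)$.

Consider an exchange between sites $u,v$ at distance $d\ge1$. The configurations before and after it agree once the exchanged qubits are deleted. So the two placements differ only within the runs through $u$ and $v$ in these two configurations. Let $\ell$ be the total length of these runs. At most $\ell$ transpositions, each over distance $O(\ell+d)$, update the placement. A transposition over distance $d'$ takes $2d'-1$ SWAP gates. The expected cost is therefore $O(d\,\mathbb E\ell^2)=O(d)$.

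For each target, fix a time at which its support is on one virtual site. If its qubits are all active and it has not been applied in an earlier pass, apply it at that time. Its qubits lie in one run, of length $\ell$ say. Gathering them on a connected set, applying the gadget and returning them costs $O(\ell)$, which is $O(1)$ in expectation.

At the end of a pass, undo its SWAP gates. There are $\binom{2ck}{k}=O(1)$ passes, and each target has all its qubits active in at least one. ∎

Since $m\le L$, the two claims prove Theorem 1. ∎

### A.2 Proof of Theorem 2

Consider an undirected network with $R$ source–sink pairs, where each source holds one bit. In a *linear protocol*, each transmission sends along an edge a sum over $\mathbb F_2$ of source bits held by the sender and bits it has already received. At the end, each sink recovers its source's bit as a sum of the same kind.

We use the following result of [18] (Theorem 2.1, in the form given by its construction in Proposition 7.1 and Lemma 3.1). *For infinitely many $R$, there is a network with $R$ pairs, each at distance at least $d=\Omega(\log R)$, that has a linear protocol with $B=O(R)$ transmissions.* The protocol there is over $\mathbb F_{4096}$. Writing each symbol as twelve bits gives the binary statement.

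Delete unused edges and nodes, and join the components by bridges. This does not decrease the distance within any pair. Replace each node by a clique with one site for each source and each sink at that node, one for each transmission it receives, and one spare site. Replace each edge by a path of length $\Lambda=B+R$ between the two cliques. The architecture has $N=O(R^2)$ sites. The targets are $Z_{s_j}Z_{t_j}$, where $s_j$ and $t_j$ are the sites of the $j$th pair.

In a SWAP solution, the two qubits of every pair must become adjacent. Each SWAP moves two qubits by one step, so
$$K_{\rm swap}(T)\ge R(d\Lambda-1)/2 .$$

For the Clifford solution, we describe a CNOT circuit by its action on basis states. For each transmission in order, add the prescribed sum to its receiving site. To do so, accumulate the sum inside the sender's clique, apply one long-range CNOT, and undo the accumulation. This takes $O(\Lambda)$ gates. Next add each decoding sum to its sink site, and undo all transmissions.

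By linearity, the net effect is to add $x_j+\mu_j(z)$ to site $t_j$. Here $x_j$ is the bit at $s_j$, and $\mu_j$ is a linear form in the initial contents $z$ of the receiving sites. Repeat the circuit with the source sites omitted from all sums. This adds $\mu_j(z)$ again.

Together, the two circuits implement all the gates $\mathrm{CNOT}(s_j,t_j)$ at cost $O(R\Lambda)$. Conjugating native rotations on the sink sites by these gates implements $T$. Hence $K_{\rm swap}(T)/K(T)=\Omega(d)=\Omega(\log N)$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

Apply Lemma 3 to shifted intervals of the extended line, with levels $0,\dots,h$ and $h=\lceil\log_2Q\rceil$. By (1) and (3), some shift satisfies
$$\sum_i2^iX_i\le4L(h+1). \tag{5}$$

For a part $C$ of level $i$, let its *window* $W(C)$ consist of the data sites in $C$ and the nearest $4\cdot2^i$ data sites on each side, or as many as exist. This is an interval of at most $9\cdot2^i$ sites of the original line. The window of a child lies in that of its parent. At level $h$, every window is the entire original line.

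**Algorithm 1 (conversion on a line).**

**Input:** a job $(C,A)$. The mapping gates applied so far form a Clifford unitary that acts as the identity on $C$ and maps every target of $A$ into $W(C)$.

**Output:** gates that apply all targets of $A$ and leave that unitary unchanged.

**Procedure:** At level zero, apply each target by Lemma 1(a). Otherwise, for each child $(C',A')$:

1. Apply a Clifford unitary supported on $W(C)\setminus C'$ that maps the current images of $A'$ into $W(C')$.
2. Run the procedure on $(C',A')$.
3. Undo step 1.

The input condition holds at the roots, and step 1 establishes it for the child.

To implement step 1, let the child have level $i$. The current unitary is the identity on $C'$. So the restrictions of the images of $A'$ outside $C'$ still have rank $\operatorname{ext}_{C'}A'\le4\cdot2^i$. If $W(C')$ is the entire line, there is nothing to do. Otherwise $|W(C')\setminus C'|\ge4\cdot2^i$, and Lemma 1(b) performs the step with $O(2^i\operatorname{ext}_{C'}A')$ gates.

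At level zero each target costs $O(1)$. By (2) and (5), running the algorithm on all roots costs $O(m+L\log Q)$. This proves Theorem 3. ∎

For Corollary 1, the target sets of the jobs are admissible partitions in the definition of $\Phi$. The second bound in (2), together with (5), gives $\Phi(T)=O(Q^2+L\log Q)$.

Conversely, take any admissible partitions and recurse through them in the same way. This time, map each part $A$ of level $i$ into the first $\min(Q,4\cdot2^i)$ sites. By Lemma 1(b), this costs $O(2^i\operatorname{rk}A)$ once its parent is in place. A part of level zero has at most 15 targets, each of cost $O(1)$. Hence $K(T)=O(\Phi(T))$. ∎

## Appendix B: Proofs for grids

### B.1 Proof of Theorem 4(a)

Positions $0,\dots,Q-1$ refer to the Morton order. A dyadic interval $J$ of positions is a box of diameter $O(|J|^{1/D})$.

For $u\le v$, define $\delta(u,v)=v-u+1$ if $D=1$. If $D\ge2$, define $\delta(u,v)=|J|^{1/D}$, where $J$ is the smallest dyadic interval containing $u$ and $v+1$. When $v+1=Q$, take $J$ to be the whole range.

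**Claim 3.** After a Clifford change of basis with $O(Q)$ gates, the following operations cost $O(\delta(u,v))$: a rotation about a target supported in $[u,v]$, and an exchange of two qubits or modes in $[u,v]$. Modes are exchanged up to signs of their Majorana operators.

*Proof.* For qubits, use Lemma 1(a) and SWAP gates, with no change of basis.

An exchange of modes is a product of two Clifford rotations $\exp(\pi\gamma\gamma'/4)$, each exchanging two Majorana operators up to sign. By Lemma 1(a), it suffices to span the Pauli support of an even product of $O(1)$ Majorana operators by a tree of size $O(\delta(u,v))$. For $D=1$, the Jordan–Wigner string lies in $[u,v]$.

For $D\ge2$, change to the Bravyi–Kitaev encoding [22]. This encoding has also been laid out along a space-filling curve in [23]. In it, qubit $j$ stores the occupation parity of the largest dyadic interval ending at $j$.

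To make the change, go through the dyadic intervals of length at least two in increasing size. In each, apply a CNOT from the last position of its left half to the last position of its right half. The cost is $O\big(\sum_l(Q/2^l)2^{l/D}\big)=O(Q)$.

Let $\Gamma(x)$ be the set of last positions of the dyadic intervals containing $x$ and of their siblings. Put $\Gamma(Q)=\{Q-1\}$. A Majorana operator of mode $x$ flips the occupation of $x$, with a sign given by the parity of $[0,x)$ or $[0,x+1)$. The flip affects only the last positions of intervals containing $x$. The range $[0,x)$ is a union of left siblings of intervals containing $x$, and the parity of each such sibling is stored at its last position. So the operator is supported in $\Gamma(x)\cup\Gamma(x+1)$.

For all $x\in[u,v]$, the factors outside $J$ are the same, and they cancel in an even product. Inside $J$, the set $\Gamma(x)$ is spanned by a tree of size $O\big(\sum_{2^l\le|J|}2^{l/D}\big)=O(|J|^{1/D})$. Joining $O(1)$ such trees proves the claim. ∎

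The compiler is a complete SWAP network in the spirit of [5], applied to blocks whose size is chosen from the number of terms.

Let $g$ be the least power of two with $g\ge2k$, and assume $Q\ge g$. Let $w$ be the least power of two with $w\ge\max(\lambda,g)$. Since $Q\le m=O(Q^k)$, we have $w\le Q$ and $w=O(\lambda)$. Divide the positions into consecutive *cells* of length $w$. Divide the qubits or modes of each cell into $g$ equal *blocks*.

**Algorithm 2 (conversion on a grid).**

**Input:** the target set $T$.

**Output:** a Clifford solution.

**Procedure:** Make the change of basis of Claim 3. For every set $F$ of $k-1$ blocks:

1. Collect $F$ in the first cell, in one pass from the last cell to the first.
2. Carry $F$ from the first cell to the last, exchanging it with blocks of the next cell at each step.
3. At each stop in step 2, consider every other block in the current or the next cell. Move that block and $F$ into the first half of the current cell. Apply all remaining targets supported in these $k$ blocks, and undo this move.

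Finally, undo all remaining exchanges and the change of basis.

Every support meets at most $k$ blocks, so every target is applied. By Claim 3, each application costs $O(w^{1/D})$.

Let $d_j$ be the value of $\delta$ for the range covered by cells $j$ and $j+1$, or by cell $j$ if it is the last. Rearranging these cells costs $O(wd_j)$, and this is done $O(1)$ times for each $F$.

For $D=1$, we have $\sum_jd_j=O(Q)$. For $D\ge2$, a dyadic interval can determine $d_j$ only if cell $j$ is among the two cells before its midpoint or among the last two cells. Thus in both cases
$$\sum_jd_j=O\big(Qw^{1/D-1}\big),$$
where for $D\ge2$ we sum the geometric series $\sum_{l\ge0}\frac{Q}{2^lw}(2^lw)^{1/D}$.

There are $O((Q/w)^{k-1})$ sets $F$, and $w^{k-1}\ge Q^k/m$. The total cost is therefore
$$O\big((Q/w)^{k-1}Qw^{1/D}+mw^{1/D}\big)=O(m\lambda^{1/D}).\qquad∎$$

### B.2 Proof of Theorem 4(b)

We show that a cheap solution gives a short description of a small family containing all the targets. A random $T$ is unlikely to lie in any such family.

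Since every solution costs at least $m$, assume $\lambda\ge1$. Choose $a$ with $2^a\le\lambda^{1/D}<2^{a+1}$, and let $h$ be least with $2^{hD}\ge Q$. Then
$$h-a+1=O\big(1+\log(m/Q)\big).$$
Let $\varepsilon>0$ be a small constant. The implied constants below do not depend on it. Suppose that $T$ has a general solution of cost $L\le\varepsilon m2^a$.

Apply Lemma 3 to shifted cubes with levels $a,\dots,h$. By (3), some shift satisfies
$$\sum_iX_i=\sum_j(j-a+1)b_j\le8L/2^a\le8\varepsilon m .$$

For both kinds of target, $|\operatorname{supp}A|\le k\operatorname{rk}A$. For fermions this holds because the Jordan–Wigner map is an isomorphism of binary vector spaces. So each job of level $i$ has support size at most $s_i=4k2^{iD}$.

Let $Y_i$ be the sum of the support sizes at level $i$. By (2), if $c_0$ is large enough in terms of $\varepsilon$,
$$Q+\sum_{i=a}^hY_i=O(\varepsilon m). \tag{6}$$

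From now on, retain only the nested partitions of $T$. Add a root of level $h+1$, whose support is taken to be all $Q$ qubits or modes, and put $Y_{h+1}=Q$.

Call a part of level $i$ *small* if its support has size at most $s_i/2$. Going from level $h$ down to level $a$, merge pairs of small parts with a common parent for as long as possible. The bounds $s_i$ remain valid, and no $Y_i$ increases. Afterwards, every part has at most one small child. At most $2Y_i/s_i$ parts of level $i$ are not small.

Describe the support of each part as a subset of its parent's support, with one bit for each element of the latter. Level $i$ takes at most
$$Y_{i+1}+(2Y_i/s_i)\,s_{i+1}=Y_{i+1}+2^{D+1}Y_i$$
bits. The shape of the tree takes two bits per node, and there are at most $1+\sum_iY_i$ nodes. By (6), the list $U_1,U_2,\dots$ of supports at level $a$ belongs to a fixed collection of $2^{O(\varepsilon m)}$ lists. This collection does not depend on $T$, the placement or the ancillas.

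Among all targets with support size $k$, the fraction supported inside some $U_j$ is at most
$$\sum_j\Big(\frac{|U_j|}{Q}\Big)^k\le\frac{s_a^{k-1}Y_a}{Q^k}\le(4k)^{k-1}\frac{Y_a}{m}=O(\varepsilon).$$
A uniformly random $m$-element set lies in a fixed family of density $\varphi$ with probability at most $\varphi^m$. Take a union bound over the lists that satisfy the last display. The probability that $T$ has such a solution is at most $2^{O(\varepsilon m)}\,(O(\varepsilon))^m$, which is at most $2^{-m}$ for small enough $\varepsilon$. ∎

### B.3 Proof of Corollary 2

Put $t=\lfloor Q/4\rfloor$. The targets are distinct and nontrivial except with probability $2^{-\Omega(Q)}$.

First let $m\ge8Q$. For $r\le Q$, the probability that some $r$ targets have $r+1$ further targets in their span is at most
$$m^{2r+1}(2^r/4^Q)^{r+1}\le2^{-Q(r+1)/2}.$$
So, except with probability $2^{-\Omega(Q)}$, every $A\subseteq T$ of rank at most $Q$ has $|A|\le2\operatorname{rk}A$.

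Apply Lemma 3 to a single partition into intervals of length and capacity $t$, shifted so that at most $L/t$ operations are cut. All jobs have rank at most $Q$, and (2) gives $m/2\le2Q+20L/t$. Hence $L\ge mt/80$.

Now let $m<8Q$, and consider the first $m'=\min(m,t)$ targets. Except with probability $2^{-\Omega(Q)}$, their restrictions to the first $t$ data qubits are linearly independent, and so are their restrictions to the last $t$.

At least $Q/2$ edges separate these two groups of qubits. For each such edge, one side hosts at least $m'/2$ of the corresponding native rotations. By Lemma 2, that edge carries at least $m'/4$ operations. Thus $L\ge m'Q/8=\Omega(mQ)$. ∎
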